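# Beyond STARC: Optimal Regret Bounds and the Limits of Euclidean Reward Metrics

Claude

*Autonomous unpublished manuscript*

## Abstract

A distance between reward functions should tell us how much can be lost by optimising one in place of the other. In a finite environment, STARC metrics determine this worst-case regret up to a constant factor, and the best known factor is 2. We give a pseudometric $D$ for which the regret lies between $1-2^{-D}$ and $2^D-1$ in every environment, finite or continuous. Its relative error thus vanishes as the rewards approach each other, and we show that the interval is optimal at every distance. We also characterise exactly which STARC metrics remain sound and complete in infinite environments. Our main result is that Euclidean ones never do. More generally, for a fixed discount and $1<p<\infty$, the best factor achievable by mapping rewards into $L_p$ tends to infinity with the size of the environment, whatever the map and whatever the dynamics. For Euclidean metrics, the worst-case growth rate is $\Theta(\sqrt{|\mathcal S||\mathcal A|})$.

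## 1 Introduction

A learnt reward function is rarely exactly right, so we need a way to measure its error. Skalse et al. (2024) propose that such a measure should be *sound* and *complete*, meaning that it bounds worst-case regret from above and from below. Their main theorems say that every STARC metric has both properties when the state and action spaces are finite.

The usefulness of these theorems depends on the ratio between the two bounds, which we call the *distortion*. The original proofs rely on the equivalence of norms in finite dimension. They therefore give no control over the distortion in large environments, and no guarantee in infinite ones. Skalse et al. leave open both the extension to continuous environments and the question of which STARC metric to choose.

In this paper, we settle the first question, and answer the second in terms of worst-case guarantees. We give a pseudometric with optimal regret bounds, and a necessary and sufficient condition for a STARC metric to be sound and complete. We then show that no Euclidean reward metric can have bounded distortion as the environment grows. This does not depend on a specially constructed example: it holds in *every* sufficiently large environment, and it covers nonlinear and learnt representations of rewards.

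### 1.1 Related Work

Reward pseudometrics were introduced by Gleave et al. (2021), whose EPIC distance bounds a form of regret from above. Wulfe et al. (2022) proposed DARD, a variant that uses the dynamics. Soundness, completeness and STARC metrics are due to Skalse et al. (2024), who also observed that the range of policy values is a norm on canonicalised rewards. Skalse and Abate (2024) apply this theory to inverse reinforcement learning, again in finite environments.

The closest work is Li et al. (2026, Theorem 4 and Section 5.3). For finite tabular MDPs, they use duality to express worst-case regret as the smallest range of the reward error over rescalings of the proxy. They also show that the STARC metric built from the range is within a factor of 2 of the regret. Our Proposition 1 is a routine extension of these two results to general spaces, and we use it as a starting point. Our contributions are Theorems 1–4. They replace the factor 2 by the optimal factor $2^D$, and determine what other reward metrics can achieve.

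We also borrow from Banach space theory. Lemma 2(i) is the inequality of Massera and Schäffer (1958). The metric $D$ adapts the classical gap between subspaces, and the device of taking $\log(1+\cdot)$ to obtain a triangle inequality (see Berkson, 1963; Kato, 1966, Section IV.2). The ladders in Appendix B.3 are an instance of the finite obstructions to uniform convexity found by James (1972). The new step is to show that every large MDP contains an obstruction.

### 1.2 Preliminaries

An *environment* is a tuple $(\mathcal S,\mathcal A,\tau,\mu_0,\gamma)$. Here $\mathcal S$ and $\mathcal A$ are standard Borel spaces with $|\mathcal A|\ge2$, $\tau$ is a transition kernel, $\mu_0$ is an initial distribution, and $\gamma\in(0,1)$. The set $\mathcal R$ of *reward functions* consists of all bounded Borel functions on $\mathcal S\times\mathcal A\times\mathcal S$. We write $J(\pi)$ for the expected discounted return of a policy $\pi$ under $R$, and $J_i(\pi)$ for that under $R_i$. Policies may be randomised and history-dependent. By Lemma 1, restricting to stationary policies changes none of our definitions.

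A Borel set of states is *reachable* if some policy visits it with positive probability. The *size* of an environment is $|\mathcal A|$ times the supremum of the number of pairwise disjoint reachable sets. For a finite MDP whose states are all reachable, this is $|\mathcal S||\mathcal A|$.

The *range* of $R$ is the seminorm
$$\|R\|=\sup_\pi J(\pi)-\inf_\pi J(\pi).$$
We call $R$ *trivial* if $\|R\|=0$, and let $X$ be the normed space of rewards modulo trivial rewards. For nontrivial $R_1$, the *worst-case regret* is
$$\rho(R_1,R_2)=\frac{\sup\{J_1(\pi_1)-J_1(\pi_2):J_2(\pi_2)\ge J_2(\pi_1)\}}{\|R_1\|}\in[0,1].$$
For trivial $R_1$, we set $\rho(R_1,R_2)=0$ if $R_2$ is also trivial, and $\rho(R_1,R_2)=\rho(R_2,R_1)=1$ otherwise.

A Banach space is *uniformly convex* if for every $\theta>0$ there is a $\delta\in(0,1)$ such that any two points of the unit ball at distance at least $\theta$ have a midpoint of norm at most $1-\delta$. Hilbert spaces and $L_p$ spaces with $1<p<\infty$ are examples.

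## 2 Reward Metrics in General Environments

In this section we define the quantities that we study, and give the main examples.

### 2.1 Formal Definitions

**Definition 1.** A pseudometric $d$ on $\mathcal R$ is *sound* if $\rho\le U\cdot d$ for some $U>0$, and *complete* if $\rho\ge L\cdot d$ for some $L>0$. Its *distortion* $\kappa(d)$ is the least possible value of $U/L$, or $\infty$ if either property fails.

In finite environments, these notions agree with those of Skalse et al. Their main theorems thus say that $\kappa(d)<\infty$ for every STARC metric $d$.

A STARC metric applies a linear canonicalisation, normalises with one norm, and measures distance with another. It is convenient to absorb the canonicalisation into the two norms.

**Definition 2.** Let $n$ and $m$ be seminorms on $\mathcal R$ with the same kernel. Let $s(R)=R/n(R)$ if $n(R)>0$, and $s(R)=0$ otherwise. The associated *STARC metric* is
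$$d_{n,m}(R_1,R_2)=m(s(R_1)-s(R_2)).$$

The original definition also lets the last step use a metric that is bilipschitz equivalent to a norm. This has no effect on whether the result is sound or complete.

**Definition 3.** A pseudometric $d$ *embeds* in a Banach space $E$ if $d(R_1,R_2)=\|F(R_1)-F(R_2)\|_E$ for some map $F:\mathcal R\to E$.

We assume nothing about $F$. EPIC and DARD embed in a Hilbert space. A STARC metric whose last step uses a weighted $L_p$-norm embeds in an $L_p$ space, regardless of its canonicalisation and normalisation.

### 2.2 Examples

Let $d_{\rm rng}$ be the STARC metric in which both $n$ and $m$ are the range. For finite tabular MDPs, the next result is due to Li et al. (2026). All proofs are in the appendices.

**Proposition 1.** *In every environment, if $R_1$ is nontrivial, then*
$$\rho(R_1,R_2)=\min_{\lambda\ge0}\frac{\|R_1-\lambda R_2\|}{\|R_1\|}.$$
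*Moreover, $\frac12d_{\rm rng}\le\rho\le d_{\rm rng}$.*

This factor of 2 persists at arbitrarily small distances (see Appendix B.1), which is the regime of interest when evaluating a good reward model. Our second example removes it there.

**Definition 4.** The *gap metric* is
$$D(R_1,R_2)=\log_2\big(1+\max\{\rho(R_1,R_2),\rho(R_2,R_1)\}\big).$$

In a finite environment, each regret is a linear programme over pairs of occupancy measures, so $D$ can be evaluated in polynomial time.

## 3 Theoretical Results

Our first result is the optimal form of soundness and completeness.

**Theorem 1.** *In every environment, $D$ is a pseudometric with values in $[0,1]$, and*
$$\tfrac12D\ \le\ 1-2^{-D}\ \le\ \rho\ \le\ 2^D-1\ \le\ D.$$
*If $|\mathcal A|\ge4$, then for each $t\in[0,1]$ there are rewards with $D(R_1,R_2)=t$, $\rho(R_1,R_2)=2^t-1$ and $\rho(R_2,R_1)=1-2^{-t}$. In particular, every pseudometric in such an environment has distortion at least 2.*

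The two inner bounds differ by a factor of $2^D$. For example, a distance of $0.01$ determines the regret to within a relative error of $0.7\%$. Both ends of the interval occur for the same unordered pair of rewards, so no symmetric function can give a narrower interval for that pair.

The bounds do not depend on the environment. If the dynamics are only known to lie in some set, we can therefore take suprema of $D$ and $\rho$ over that set, and the same inequalities hold.

We next determine which STARC metrics are sound and complete. For a seminorm $n$, let $\Delta(n)$ be the infimum of $b/a$ over all $0<a\le b$ such that $a\|\cdot\|\le n\le b\|\cdot\|$, with $\Delta(n)=\infty$ if there are none.

**Theorem 2.** *In every environment, $d_{n,m}$ is sound and complete if and only if $\Delta(n)$ and $\Delta(m)$ are finite. Moreover,*
$$\tfrac1{32}\Delta(n)^2\le\kappa(d_{n,n})\le2\Delta(n)^2.$$

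In finite dimension the condition holds for all norms on $X$, which recovers the theorems of Skalse et al. One might hope to meet it in infinite environments with a well-chosen canonicalisation and a weighted $L_2$-norm, or to avoid it with a nonlinear representation. Our main result rules out both possibilities.

**Theorem 3.** *Let $E$ be a uniformly convex Banach space, let $\gamma\in(0,1)$, and let $K<\infty$. There is a finite $M_0=M_0(E,\gamma,K)$ such that, in every environment with discount $\gamma$ and size greater than $M_0$, every pseudometric that embeds in $E$ has distortion greater than $K$.*

**Corollary 1.** *Let $1<p<\infty$. An environment admits a sound and complete pseudometric that embeds in an $L_p$ space if and only if its size is finite.*

For these metrics, the finiteness assumption of Skalse et al. is thus necessary as well as sufficient. In particular, the $L_2$-based metric in their continuous Reacher experiment is not both sound and complete on $\mathcal R$.

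Theorem 3 gives no rate. The next result gives one in terms of the number of actions, and determines the worst case for Euclidean metrics. We call a seminorm *Euclidean* if it comes from a positive semidefinite inner product.

**Theorem 4.**

1. *In every environment, if $d$ embeds in an $L_p$ space with $1\le p<\infty$, then $\kappa(d)\ge\frac1{43}|\mathcal A|^{1/\max(p,2)}$. In particular, $\kappa(d)=\infty$ if $\mathcal A$ is infinite.*
2. *In every environment of finite size $M$, there is a Euclidean seminorm $m$ with $\kappa(d_{\|\cdot\|,m})\le2\sqrt M$ and $\kappa(d_{m,m})\le2M$.*
3. *Consider a finite environment of size $M$ whose transitions do not depend on the action. Then $\kappa(d)\ge\sqrt M/30$ for every $d$ that embeds in a Hilbert space, and $\kappa(d_{m,m})\ge M/128$ for every Euclidean $m$.*

Using the same $L_2$-norm for both normalisation and distance therefore squares the best achievable worst-case distortion, from order $\sqrt M$ to order $M$.

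Finally, we show two ways in which Theorem 3 cannot be strengthened. The growth need not be polynomial in the size:

**Proposition 2.** *For every $\gamma$, there are finite environments with arbitrarily many states, all reachable, in which some pseudometric that embeds in a Hilbert space has distortion at most $8(\log_2|\mathcal S|)^{5/4}$.*

The endpoints $p=1$ and $p=\infty$ must also be excluded from Corollary 1. For $p=\infty$, this is because $d_{\rm rng}$ embeds in the space of bounded functions on pairs of policies. For $p=1$, let $\nu^\pi$ be the discounted state occupancy measure of $\pi$, and let $\nu$ and $V$ be the state occupancy measure and value function of the uniformly random policy. The VAL canonicalisation of Skalse et al. is
$$c(R)(s,a)=\mathbb E_{S'\sim\tau(s,a)}[R(s,a,S')+\gamma V(S')]-V(s).$$

**Proposition 3.** *Suppose that $\mathcal A$ is finite, and that $\Lambda^{-1}\nu\le\nu^\pi\le\Lambda\nu$ for all $\pi$. Let $n(R)=\int\sum_a|c(R)(s,a)|\,d\nu(s)$. Then $\kappa(d_{n,n})\le2|\mathcal A|^2\Lambda^4$, even if $\mathcal S$ is infinite.*

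## 4 Discussion

We have shown that every environment has a sound and complete reward metric, and we have found the best bounds that hold across environments. We have also shown that guarantees independent of the size of the environment are incompatible with Euclidean geometry. This limitation is shared by EPIC, DARD, the $L_2$-based STARC metrics, and any learnt Euclidean embedding of rewards.

Several questions remain. Our proof of Theorem 3 uses compactness and gives no explicit value of $M_0$. We have not classified the environments with finitely many actions that admit a sound and complete $L_1$ metric. Evaluating $D$ requires planning, which may be expensive in large environments. Finally, our lower bounds concern the worst case over all bounded rewards, so a Euclidean metric may still work well on a restricted family of rewards.

## A Proofs of Miscellaneous Claims

Throughout the appendices, we write
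$$r(s,a)=\mathbb E_{S'\sim\tau(s,a)}R(s,a,S'),\qquad Ph(s,a)=\mathbb E_{S'\sim\tau(s,a)}h(S').$$
The occupancy measure of $\pi$ is $\eta^\pi=\sum_t\gamma^t\,\mathbb P_\pi((S_t,A_t)\in\cdot)$, so that $J(\pi)=\int r\,d\eta^\pi$.

**Lemma 1** (standard). *The set of occupancy measures is convex, and each of its elements is the occupancy measure of a stationary policy.*

*Proof.* Every occupancy measure $\eta$, with state marginal $\bar\eta$, satisfies $\bar\eta=\mu_0+\gamma\int\tau(s,a)\,d\eta$. The finite nonnegative solutions of this equation form a convex set. Given a solution, disintegrate it as $\eta(ds,da)=\bar\eta(ds)\pi(da\mid s)$. Then $\bar\eta=\mu_0+\gamma\bar\eta P^\pi$, where $P^\pi$ is the state transition kernel of $\pi$. Iterating gives $\bar\eta=\sum_t\gamma^t\mu_0(P^\pi)^t$, and so $\eta=\eta^\pi$. ∎

For a norm $n$ and nonzero vectors $x,y$, let $\rho_n(x,y)=\min_{\lambda\ge0}n(x-\lambda y)/n(x)$. This is at most 1, and is unchanged by positive scaling of either vector.

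**Lemma 2.** *If $n(x)=n(y)=n(z)=1$, then:*

(i) $\rho_n(x,y)\le n(x-y)\le2\rho_n(x,y)$;

(ii) $1+\rho_n(x,z)\le(1+\rho_n(x,y))(1+\rho_n(y,z))$;

(iii) $\rho_n(x,y)\ge\rho_n(y,x)/(1+\rho_n(y,x))$.

*Proof.* Let $v=\rho_n(x,y)$ be attained at $\lambda$. The triangle inequality gives $|1-\lambda|\le v$.

For (i), we have $v\le n(x-y)\le v+|1-\lambda|\le2v$.

For (ii), let $\rho_n(y,z)$ be attained at $\lambda'$. Then $n(x-\lambda\lambda'z)\le v+\lambda\rho_n(y,z)\le v+(1+v)\rho_n(y,z)$.

Part (iii) is clear if $v=1$. Otherwise $\lambda\ge1-v>0$, and $\rho_n(y,x)\le n(y-x/\lambda)\le v/(1-v)$, which rearranges to the claim. ∎

**Proof of Proposition 1.** If $R_2$ is trivial, then both sides of the formula equal 1. Suppose that it is not, and let
$$C=\{(J_1(\pi_1)-J_1(\pi_2),\ J_2(\pi_1)-J_2(\pi_2)):\pi_1,\pi_2\}\subseteq\mathbb R^2.$$
This set is symmetric about the origin, and is convex by Lemma 1. Let $v=\sup\{x:(x,y)\in C,\ y\le0\}$, so that $v=\|R_1\|\rho(R_1,R_2)$. For every $\lambda\ge0$,
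$$v\le\sup_C(x-\lambda y)=\|R_1-\lambda R_2\|.$$

Conversely, $C$ is disjoint from the convex set $\{x>v,\ y\le0\}$. Separating the two gives $\alpha,\beta\ge0$, not both zero, with $\alpha x-\beta y\le\alpha v$ on $C$. Since $C$ contains a point with $y<0$, we have $\alpha>0$. Hence $\lambda=\beta/\alpha$ attains $v$.

For nontrivial rewards, the bounds on $d_{\rm rng}$ now follow from Lemma 2(i). If either reward is trivial, then $d_{\rm rng}=\rho$. ∎

## B Main Proofs

We first treat the gap metric, then STARC metrics, and then Theorem 3. The last part contains the remaining proofs.

### B.1 The Gap Metric

**Proof of Theorem 1.** Clearly $D$ is symmetric, vanishes on the diagonal, and takes values in $[0,1]$. We claim that
$$1+\rho(R_1,R_3)\le(1+\rho(R_1,R_2))(1+\rho(R_2,R_3)).$$
If no reward is trivial, this follows from Proposition 1 and Lemma 2(ii). If all are trivial, both sides equal 1. In the remaining cases, one factor on the right equals 2. Applying the claim in both directions and taking logarithms gives the triangle inequality.

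Let $\bar\rho=2^D-1$ be the larger of the two regrets. Then $\bar\rho/(1+\bar\rho)\le\rho\le\bar\rho$. This follows from Lemma 2(iii) for nontrivial rewards, and from $\rho=\bar\rho$ otherwise. These are the inner inequalities. The outer ones hold because $1-2^{-t}$ is concave and $2^t-1$ is convex on $[0,1]$.

For optimality, let $R_{x,y}$ pay $x,-x,y,-y$ for four fixed actions, and 0 for any other action. Its range is $2\max(|x|,|y|)/(1-\gamma)$. For $z\in[0,1]$, Proposition 1 gives
$$\rho(R_{1,z},R_{1,0})=\min_{\lambda\ge0}\max(|1-\lambda|,z)=z,$$
$$\rho(R_{1,0},R_{1,z})=\min_{\lambda\ge0}\max(|1-\lambda|,\lambda z)=\frac z{1+z}.$$
Taking $z=2^t-1$ gives the required pair. For $z=1$, any sound and complete $d$ satisfies $Ud\ge1$ and $Ld\le1/2$ on this pair, so $U/L\ge2$. ∎

The pairs $(R_{1,z},R_{1,0})$ and $(R_{1,1},R_{1,1-z})$ both have $d_{\rm rng}=z$, while their regrets are $z$ and $z/(2-z)$. Thus $d_{\rm rng}$ loses a factor of 2 even as $z\to0$.

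### B.2 Soundness and Completeness of STARC Metrics

**Proof of Theorem 2.** *Upper bound.* Suppose that $\Delta=\Delta(n)<\infty$. For nontrivial rewards, Proposition 1 gives $\rho/\Delta\le\rho_n\le\Delta\rho$. By Lemma 2(i),
$$\rho/\Delta\le d_{n,n}\le2\Delta\rho.$$
If either reward is trivial, then $d_{n,n}=\rho$. Hence $\kappa(d_{n,n})\le2\Delta^2$.

*Lower bound.* Suppose that $d=d_{n,n}$ is sound and complete, with constants $U$ and $L$. Comparing $d(R,0)$ with $\rho(R,0)$ shows that $n$ vanishes exactly on the trivial rewards, so it is a norm on $X$. If $\dim X=1$, then $\Delta(n)=1$ and we are done. Otherwise, $\Delta(n)$ is the supremum of the corresponding constants $t$ over the two-dimensional subspaces of $X$. It suffices to show that $U/L\ge t^2/32$ for each such subspace. Since $U/L\ge1$, we may assume that $t\ge5$.

Rescaling $n$ does not change $d$. We may therefore assume that $\|\cdot\|\le n\le t\|\cdot\|$ on the subspace, and choose $x,y$ in it with $\|x\|=\|y\|=1$, $n(x)=1$ and $n(y)=t$. For $\lambda\ge0$, both
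$$\|(1-\lambda)y-\lambda x\|\qquad\text{and}\qquad n\big((1-\lambda)x-\lambda y/t\big)$$
are at least
$$\max\{\lambda-|1-\lambda|,\ |1-\lambda|-\lambda/t\}.$$
The first term comes from the triangle inequality in the displayed norm, and the second from the triangle inequality in the other norm. The first term is at least $1/4$ if $\lambda\ge5/8$, and the second is at least $1/4$ if $\lambda\le5/8$.

It follows that $\rho(y,x+y)\ge1/4$, whereas $d(y,x+y)\le2n(x)/n(y)=2/t$. So $U\ge t/8$. Likewise, $d(x,x+y/t)\ge1/4$, whereas $\rho(x,x+y/t)\le1/t$. So $L\le4/t$, and hence $U/L\ge t^2/32$.

*General $m$.* If $\Delta(n)$ and $\Delta(m)$ are finite, then $d_{n,m}$ is bilipschitz equivalent to $d_{n,n}$, and is thus sound and complete.

Conversely, suppose that $d_{n,m}$ is sound and complete. Comparing $d_{n,m}(R,0)$ with $\rho(R,0)$ shows that the common kernel consists of the trivial rewards, and that $1/U\le m(R)/n(R)\le1/L$ outside it. So $m$ and $n$ are equivalent, and $d_{n,n}$ is sound and complete. The lower bound then gives $\Delta(n)<\infty$, and hence $\Delta(m)<\infty$. ∎

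### B.3 Metrics That Embed in Uniformly Convex Spaces

We use two published results. Below, $\xi_1,\xi_2,\dots$ are independent uniform signs.

**Fact 1** (Heinrich and Mankiewicz, 1982; see Benyamini and Lindenstrauss, 2000, Chapter 7). Let $W$ be a finite-dimensional normed space and $Y$ a Banach space. If $G:W\to Y$ satisfies $\|x-y\|\le\|G(x)-G(y)\|\le K\|x-y\|$ for all $x,y$, then some linear map $W\to Y^{**}$ satisfies the same bounds.

**Fact 2** (Pisier, 1973). Every uniformly convex Banach space has type greater than 1. In particular, there are $C<\infty$ and $\alpha\in(0,1)$ such that $\mathbb E\|\sum_{j\le k}\xi_jy_j\|\le Ck^\alpha$ for all $k$ and all $y_1,\dots,y_k$ in its unit ball.

We also use the standard facts that uniformly convex Banach spaces are reflexive, and that $E\oplus_2\mathbb R$ is uniformly convex whenever $E$ is.

We first replace an arbitrary embedding by a linear one.

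**Lemma 3.** *Suppose that $d$ embeds in $E$ and has distortion $\kappa<\infty$, and let $1\le p<\infty$. Then every finite-dimensional subspace $W$ of $X$ has a linear map $T:W\to(E\oplus_p\mathbb R)^{**}$ with $\|x\|\le\|Tx\|\le15\kappa\|x\|$.*

*Proof.* Rescale and translate the embedding $F$ so that $\rho\le d\le\kappa\rho$ and $F(0)=0$. Then $F$ is well defined on $X$, and $\|F(x)\|\le\kappa$ for all $x$. Let
$$G(x)=(\|x\|F(x),\ \kappa\|x\|).$$
Take $x\ne0$ and $y$ with $\|y\|\le\|x\|$. Let $t=\|x\|-\|y\|$, so that $t\le\|x-y\|$, and let $v$ be the norm of
$$\|x\|F(x)-\|y\|F(y)=\|x\|(F(x)-F(y))+tF(y).$$
Then $\big|v-\|x\|d(x,y)\big|\le\kappa t$. By Proposition 1,
$$\|x\|\rho(x,y)\le\|x-y\|\le\|x\|d_{\rm rng}(x,y)+t\le2\|x\|\rho(x,y)+t.$$
Consequently,
$$\|G(x)-G(y)\|\le v+\kappa t\le3\kappa\|x-y\|,$$
$$\|x-y\|\le2v+3\kappa t\le5\|G(x)-G(y)\|.$$
Now apply Fact 1 to $5G$ on $W$. ∎

A *$\theta$-ladder of length $k$* consists of rewards $R_1,\dots,R_k$ of range at most 1, policies $\pi_0,\dots,\pi_k$, and a number $b$, such that for all $1\le i,j\le k$,
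$$J_j(\pi_0)=0,\qquad J_j(\pi_i)\ge b+\theta\ \text{ if }j\le i,\qquad J_j(\pi_i)\le b\ \text{ if }j>i.$$

For the rest of this subsection, fix $E$, $\gamma$ and $K\ge1$ as in Theorem 3. Call an environment *good* if it has discount $\gamma$ and admits a pseudometric of distortion at most $K$ that embeds in $E$. We must bound the size of good environments.

**Lemma 4.** *There are constants $C<\infty$ and $\alpha\in(0,1)$, and a function $k(\theta)$, such that in every good environment:*

(i) *$\mathbb E\|\sum_{j\le k}\xi_jR_j\|\le Ck^\alpha$ whenever each $\|R_j\|\le1$;*

(ii) *for each $\theta>0$, there is no $\theta$-ladder of length $k(\theta)$;*

(iii) *$|\mathcal A|\le k(1)$.*

*Proof.* Lemma 3 gives a linear map $T$ from the span of any finitely many rewards into the fixed uniformly convex space $E\oplus_2\mathbb R$. Part (i) then follows from Fact 2.

For (ii), take a $\theta$-ladder of length $2^\ell$. Let $R'$ be an average of rewards with indices at most $i$, and $R''$ an average of rewards with indices greater than $i$. Evaluating at $\pi_i$ and $\pi_0$ shows that $\|R'-R''\|\ge\theta$.

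The vectors $y_j=TR_j/(15K)$ thus lie in the unit ball, and their averages over adjacent blocks of indices are at distance at least $\theta'=\theta/(15K)$. Let $\delta$ be given by uniform convexity for $\theta'$. By induction on $i$, the average over each dyadic block of length $2^i$ has norm at most $(1-\delta)^i$. Indeed, rescaling the averages over the two halves of a block to the unit ball only increases their distance. Comparing the two halves of the whole ladder gives $\theta'\le2(1-\delta)^{\ell-1}$, which fails for large $\ell$.

For (iii), suppose that $a_0,\dots,a_k$ are distinct actions. Let $R_j=(1-\gamma)\mathbf 1[a\in\{a_j,\dots,a_k\}]$, and let $\pi_i$ always play $a_i$. This is a 1-ladder of length $k$. ∎

It remains to bound the number of states. From now on, $N=|\mathcal A|$ is finite. The Bellman operators are then contractions on the bounded Borel functions, and greedy policies can be chosen to be Borel.

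Let $p_t$ be the law of $S_t$ under the uniformly random policy. No policy gives an action more than $N$ times its uniform probability. So for every policy $\pi$ and every Borel $f\ge0$,
$$\mathbb E_\pi f(S_t)\le N^t\int f\,dp_t.\tag{1}$$

A bounded Borel function $h:\mathcal S\to[0,\infty)$ is *excessive* if the reward
$$r_h(s,a)=h(s)-\gamma Ph(s,a)$$
is nonnegative. Its *mass* is $\int h\,d\mu_0$. Finite sums and minima of excessive functions are excessive. For every policy and every initial distribution, telescoping gives
$$\mathbb E_\pi\sum_{t\ge u}\gamma^tr_h(S_t,A_t)=\gamma^u\,\mathbb E_\pi h(S_u).\tag{2}$$
In particular, the right-hand side is nonincreasing in $u$.

Our plan is to find one policy and many excessive functions whose rewards $r_h$ are collected during disjoint windows of time. Abandoning the policy between windows will then give a ladder. The first step shows that excessive functions must overlap.

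**Lemma 5.** *In a good environment, if $h_1,\dots,h_k$ are excessive with mass at most 1, then for every $t$,*
$$\gamma^t\int\max_jh_j\,dp_t\le NCk^\alpha.$$

*Proof.* For a reward $R$, let $V_R^+(s)$ and $V_R^-(s)$ be the largest and smallest values attainable from $s$, and let $w_R=V_R^+-V_R^-$. For each $s$, the map $R\mapsto w_R(s)$ is a seminorm. Subtracting the Bellman inequalities $V_R^+\ge r+\gamma PV_R^+$ and $V_R^-\le r+\gamma PV_R^-$ shows that $w_R$ is excessive. Its mass is $\|R\|$, so (2) gives
$$\gamma^t\int w_R\,dp_t\le\|R\|.$$

Let $R_{j,a}$ equal $r_{h_j}$ when action $a$ is taken, and 0 otherwise. By (2), all its policy values lie in $[0,1]$, so $\|R_{j,a}\|\le1$. Since $a$ can be avoided, $V^-_{R_{j,a}}=0$. Since $\sum_aR_{j,a}=r_{h_j}$ has value $h_j(s)$ from $s$ under any policy, we get $h_j\le\sum_aw_{R_{j,a}}$.

Jensen's inequality, conditional on $\xi_j$, gives $w_{R_{j,a}}\le\mathbb E\,w_{\sum_i\xi_iR_{i,a}}$ for every $j$. Therefore,
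$$\gamma^t\int\max_jh_j\,dp_t\le\sum_a\mathbb E\Big\|\sum_i\xi_iR_{i,a}\Big\|\le NCk^\alpha.\qquad∎$$

Next, we find excessive functions that retain their mass for a long time, but still decay at a rate that does not depend on the environment.

**Lemma 6.** *Fix $N$, an integer $u\ge1$, and $\varepsilon\in(0,1)$. There are $\beta\in(\gamma,1)$ and $k$ with the following property. Every good environment with $N$ actions and at least $k$ disjoint reachable sets has an excessive function $h$ of mass 1 and a policy $\sigma$ such that*
$$\beta Ph\le h\qquad\text{and}\qquad\gamma^u\,\mathbb E_\sigma h(S_u)\ge1-\varepsilon.$$

*Proof.* Choose $\beta$ so that $(\gamma/\beta)^u\ge1-\varepsilon/2$. Choose $k$ so that
$$NCk^{\alpha-1}\sum_{t<u}(N/\gamma)^t\le\varepsilon/2.$$
Let $B_1,\dots,B_k$ be disjoint reachable sets. Let $f_i$ be a positive multiple of $\mathbf 1_{B_i}$, and let $h_i$ be its optimal value function under the discount $\beta$, so that
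$$h_i(s)=f_i(s)+\beta\max_aPh_i(s,a).$$
Since $B_i$ is reachable, we can choose the multiple so that $h_i$ has mass 1. Each $h_i$ satisfies $\beta Ph_i\le h_i$, and is therefore excessive.

The $f_i$ have disjoint supports, so $\sum_if_i\le\max_ih_i$. By Lemma 5 and averaging, some $i$ satisfies $\sum_{t<u}N^t\int f_i\,dp_t\le\varepsilon/2$. Let $h=h_i$, and let $\sigma$ be greedy for $h$. Then (1) gives
$$1=\mathbb E_\sigma\sum_{t<u}\beta^tf_i(S_t)+\beta^u\,\mathbb E_\sigma h(S_u)\le\varepsilon/2+\beta^u\,\mathbb E_\sigma h(S_u).$$
Hence $\gamma^u\,\mathbb E_\sigma h(S_u)\ge(1-\varepsilon/2)^2\ge1-\varepsilon$. ∎

**Proof of Theorem 3.** Suppose that there is a sequence of good environments whose sizes tend to infinity, where infinite sizes are allowed. By Lemma 4(iii), we may pass to a subsequence with a fixed finite number $N$ of actions. The number of disjoint reachable sets then tends to infinity. Let $\varepsilon=1/(8N)$.

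*Step 1: functions at every time scale.* For each $j\ge1$, apply Lemma 6 with $u=j$. This gives a constant $\beta_j>\gamma$ and, in every sufficiently late environment of the sequence, a function $h_j$ and a policy $\sigma_j$. Let $H_i=h_1+\dots+h_i$. For every policy $\pi$ and every $u$,
$$\gamma^u\,\mathbb E_\pi H_i(S_u)\le\sum_{j\le i}(\gamma/\beta_j)^u.\tag{3}$$
The right-hand side does not depend on the environment, and tends to 0 as $u\to\infty$.

For fixed $t,i,j$, the number $\int(h_j-H_i)_+\,dp_t$ is defined in all sufficiently late environments, and lies in $[0,\gamma^{-t}]$. By passing to a diagonal subsequence, we may assume that each of these numbers converges. Call the limit $z_t(i,j)$. It is nonincreasing in $i$, and equals 0 when $j\le i$.

*Step 2: at each fixed time, finitely many of the functions nearly dominate all the others.* We claim that, for every $t$,
$$\lim_{i\to\infty}\ \sup_jz_t(i,j)=0.\tag{4}$$
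If not, there are $\delta>0$ and indices $j_0<j_1<\cdots$ with $z_t(j_{l-1},j_l)>\delta$ for all $l\ge1$. The running maximum $\max_{q<l}h_{j_q}$ is at most $H_{j_{l-1}}$. Summing the increments of the running maximum gives
$$\max_{0\le l\le k}h_{j_l}\ge\sum_{l=1}^k(h_{j_l}-H_{j_{l-1}})_+.$$
Integrate against $p_t$, apply Lemma 5, and pass to the limit along the sequence of environments. This gives $\gamma^t\delta k\le NC(k+1)^\alpha$ for every $k$, which is impossible because $\alpha<1$.

*Step 3: disjoint windows.* Let $k=k(1/(2N))$ be as in Lemma 4, and let $u_1=0$. For $l=1,\dots,kN$ in turn, use (4) to choose $i_l$ such that
$$\sup_jz_{u_l}(i_l,j)<\varepsilon N^{-u_l},$$
and then choose $u_{l+1}>u_l$ such that $\sum_{j\le i_l}(\gamma/\beta_j)^{u_{l+1}}\le\varepsilon$.

Let $j^*=u_{kN+1}$. Fix an environment late enough that $h=h_{j^*}$, $\sigma=\sigma_{j^*}$ and all the $H_{i_l}$ are defined, and that
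$$\int(h-H_{i_l})_+\,dp_{u_l}\le\varepsilon N^{-u_l}\qquad\text{for all }l\le kN.$$
Let $g_l=\min(h,H_{i_l})=h-(h-H_{i_l})_+$. This function is excessive, with mass at most 1. Since $u_l\le j^*$, Lemma 6 and the monotonicity in (2) give $\gamma^{u_l}\,\mathbb E_\sigma h(S_{u_l})\ge1-\varepsilon$. Using (1) and (3) respectively, we obtain
$$\gamma^{u_l}\,\mathbb E_\sigma g_l(S_{u_l})\ge1-2\varepsilon,\qquad\gamma^{u_{l+1}}\,\mathbb E_\sigma g_l(S_{u_{l+1}})\le\varepsilon.$$
By (2), the expected discounted amount of $r_{g_l}$ that $\sigma$ collects is thus at most $2\varepsilon$ before time $u_l$, and at least $1-3\varepsilon$ during the window $[u_l,u_{l+1})$.

*Step 4: the ladder.* For each $l$, some action accounts for at least $(1-3\varepsilon)/N$ of the amount collected in window $l$. By the pigeonhole principle, the same action $a^*$ does so for $k$ indices $l_1<\dots<l_k$. Fix another action $a'$.

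Let $R_j$ equal $r_{g_{l_j}}$ when $a^*$ is taken, and 0 otherwise. By (2), $\|R_j\|\le1$. Let $\pi_0$ always play $a'$. For $i\ge1$, let $\pi_i$ follow $\sigma$ before time $u_{l_i+1}$, and play $a'$ from then on. We have:

- $J_j(\pi_0)=0$ for every $j$.
- If $j\le i$, then $\pi_i$ follows $\sigma$ until window $l_j$ has ended, so $J_j(\pi_i)\ge(1-3\varepsilon)/N$.
- If $j>i$, then $\pi_i$ has switched to $a'$ by time $u_{l_j}$, so $J_j(\pi_i)\le2\varepsilon$.

Since $\varepsilon\le1/16$,
$$\frac{1-3\varepsilon}N-2\varepsilon=\frac{3/4-3\varepsilon}N>\frac1{2N}.$$
This is a $1/(2N)$-ladder of length $k$, which contradicts Lemma 4(ii). ∎

### B.4 Other Proofs

**Proof of Theorem 4.** *Part 1.* Let $q=\max(p,2)$. In any $L_p$ space,
$$\max_{\pm}\Big\|\sum_j\pm y_j\Big\|_p\ge\frac1{\sqrt2}\Big\|\Big(\sum_jy_j^2\Big)^{1/2}\Big\|_p\ge\frac1{\sqrt2}\Big(\sum_j\|y_j\|_p^q\Big)^{1/q}.$$
The first step follows from the Khintchine inequality $\mathbb E|\sum\xi_jt_j|\ge(\sum t_j^2/2)^{1/2}$ (Szarek, 1976). The second follows from a pointwise comparison if $p\ge2$, and from the reverse Minkowski inequality if $p<2$.

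Suppose that $\kappa=\kappa(d)<\infty$. The space $(L_p\oplus_p\mathbb R)^{**}$ is again an $L_p$ space, so this inequality applies to the images under the map $T$ of Lemma 3. For any $k$ distinct actions, the rewards $e_j=(1-\gamma)\mathbf 1[a=a_j]$ satisfy $\|e_j\|=1$ and $\|\sum\pm e_j\|\le2$. Hence $k^{1/q}\le30\sqrt2\,\kappa\le43\kappa$.

*Part 2.* If the size $M$ is finite, then by (1) the reachable sets are exactly those with positive measure under $\nu=\sum_t\gamma^tp_t$. Thus $L_\infty(\nu)$ has dimension $M/|\mathcal A|$. A reward is trivial if each $r(\cdot,a)$ vanishes $\nu$-almost everywhere, so $\dim X\le M$.

By John's theorem (1948), every $k$-dimensional norm is within a factor of $\sqrt k$ of a Euclidean norm. So there is a Euclidean norm $m$ on $X$ with $\|\cdot\|\le m\le\sqrt M\|\cdot\|$. The two bounds now follow from Proposition 1 and Theorem 2.

*Part 3.* Discard any unreachable states. The state occupancy $\nu$ does not depend on the policy, so
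$$\|R\|=\sum_s\nu(s)\big(\max_ar(s,a)-\min_ar(s,a)\big).$$
Let $e_{s,a}=\mathbf 1_{(s,a)}/\nu(s)$. Let $T$ be a linear map from $X$ to a Hilbert space with $\|x\|\le|Tx|\le K\|x\|$. For each $s$,
$$\sum_a|Te_{s,a}|^2=\mathbb E\Big|T\sum_a\xi_ae_{s,a}\Big|^2\le4K^2,$$
so some action $a(s)$ has $|Te_{s,a(s)}|^2\le4K^2/|\mathcal A|$. Every signed sum of the $e_{s,a(s)}$ has range $|\mathcal S|$. Therefore,
$$|\mathcal S|^2\le\mathbb E\Big|T\sum_s\xi_se_{s,a(s)}\Big|^2\le\frac{4K^2|\mathcal S|}{|\mathcal A|},$$
and so $K\ge\sqrt M/2$. With Lemma 3, this gives $\kappa(d)\ge\sqrt M/30$. It also gives $\Delta(m)\ge\sqrt M/2$ for every Euclidean $m$, so Theorem 2 gives $\kappa(d_{m,m})\ge M/128$. ∎

**Proof of Corollary 1.** If the size is infinite, then Theorem 3 applies for every $K$. If it is finite, then $X$ is finite-dimensional, as shown above. In that case, let $n$ be the $\ell_p$-norm in any basis of $X$, and apply Theorem 2 to $d_{n,n}$. ∎

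**Proof of Proposition 2.** Let $N\ge2$ and $H=N^2$. The states are an absorbing sink and the nodes of a complete binary tree with levels $0,\dots,H-1$, so $|\mathcal S|=2^H$. The process starts at the root.

For $a\in\{1,\dots,N\}$, let $\phi_a=(a-\frac12)\frac{\pi}{2N}$. At an internal node, action $a$ leads to the two children with probabilities $\frac12\cos\phi_a$ and $\frac12\sin\phi_a$, and otherwise to the sink. Leaves lead to the sink.

On $\mathbb R^{\mathcal S\times\mathcal A}$, let $\|r\|_+$ be the optimal return for the reward $|r|$, which is a norm. Let $r_t$ be the part of $r$ supported on level $t$, and $r_H$ the part supported on the sink. Let $\omega_t=(\gamma/2)^t$ for $t<H$, and let $\omega_H$ be the largest possible occupancy of the sink.

Consider the optimal values for $|r_t|$, where $t<H$. At level $t$, they equal $\max_a|r(s,a)|$. At each earlier node, the value is between $\frac\gamma2\cos\frac{\pi}{4N}$ and $\frac\gamma2$ times the Euclidean norm of the two children's values. Since $(\cos\frac{\pi}{4N})^H\ge1-\pi^2/32>2/3$, we get
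$$\frac2{3\sqrt N}\,\omega_t|r_t|_2\le\|r_t\|_+\le\omega_t|r_t|_2.$$
This also holds for $t=H$, because $\|r_H\|_+=\omega_H|r_H|_\infty$.

We have $\max_t\|r_t\|_+\le\|r\|_+\le\sum_t\|r_t\|_+$. Hence $\|\cdot\|_+$ is equivalent to the Euclidean norm $(\sum_t\omega_t^2|r_t|_2^2)^{1/2}$, with a ratio of constants at most $\frac32(H+1)\sqrt N$. The same holds for the two quotient norms on $X$, and the quotient of a Euclidean norm is Euclidean.

The quotient of $\|\cdot\|_+$ lies between $\frac12\|\cdot\|$ and $\|\cdot\|$. Indeed, $\|r\|\le2\|r\|_+$ for every $r$. Conversely, $r'=r+\gamma PV_R^--V_R^-$ is nonnegative, differs from $r$ by a trivial reward, and has $\|r'\|_+=\|r\|$.

We thus have a Euclidean $m$ with $\Delta(m)\le3(H+1)\sqrt N$. By Proposition 1,
$$\kappa(d_{\|\cdot\|,m})\le6(N^2+1)\sqrt N\le8N^{5/2}=8(\log_2|\mathcal S|)^{5/4}.\qquad∎$$

**Proof of Proposition 3.** Write $c=c(R)$, $c^+(s)=\max_ac(s,a)$ and $c^-(s)=-\min_ac(s,a)$. Both $c^+$ and $c^-$ are nonnegative, because $\sum_ac(s,a)=0$.

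By telescoping, $J(\pi)$ and $\int c\,d\eta^\pi$ differ by a constant that does not depend on $\pi$. For every policy, this integral lies between $-\Lambda\int c^-d\nu$ and $\Lambda\int c^+d\nu$. The policy that maximises $c$ in each state attains at least $\Lambda^{-1}\int c^+d\nu$, and the policy that minimises it attains at most $-\Lambda^{-1}\int c^-d\nu$. Hence
$$\Lambda^{-1}\int(c^++c^-)\,d\nu\le\|R\|\le\Lambda\int(c^++c^-)\,d\nu.$$
Since $c^++c^-\le\sum_a|c(\cdot,a)|\le|\mathcal A|(c^++c^-)$, we have $\Delta(n)\le|\mathcal A|\Lambda^2$. The result follows from Theorem 2. ∎
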